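\documentclass[11pt]{elsarticle}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Leray}{\mathbb P}
\newcommand{\dom}{\mathcal D}
\newcommand{\Rey}{\mathit{Re}}
\newcommand{\ReE}{\mathit{Re}_{\rm e}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\begin{document}

\title{The Many-Mode Limit of Norm-Bounded Sum-of-Squares Stability Analysis
is the Energy Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The sum-of-squares method of Goulart and Chernyshenko proves global stability of a
fluid flow by retaining $n$ Galerkin modes and bounding the Euclidean norm of the
forcing that the remaining modes exert on them. We ask how the largest certifiable
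Reynolds number depends on $n$. For a fixed smooth base flow with nonzero strain, in
two or three dimensions, we prove that it tends to the energy stability limit as
$n\to\infty$, whatever modes and Lyapunov function are chosen. The cause is that every
disturbance with growing energy eventually gives rise to an equilibrium of the reduced
system. Each such flow therefore has a finite Reynolds number that the method cannot
pass, even if the flow is globally stable at all Reynolds numbers.

We further find sharp rates when the modes are the leading energy eigenfunctions, a
nondegeneracy condition holds, and the Reynolds number lies in a bounded range. The
gain over the energy limit is of exact order $1/n$. When the marginal eigenvalue is
simple, an explicit family of quartics is asymptotically optimal among all Lyapunov
functions. In three dimensions the best possible Euclidean bound gains only order
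$n^{-1/6}$. Giving the $i$th mode the weight $i^{-\theta}$ in the squared norm
prevents the collapse if and only if $\theta\ge1$. The mode-by-mode estimate of
Fuentes, Goluskin and Chernyshenko also prevents it.
\end{abstract}

\maketitle

\section{Background and problem statement}\label{sec:intro}

In this paper we determine what the sum-of-squares (SOS) method of Goulart and
Chernyshenko \cite{GC} can prove when the number of Galerkin modes is large. That
method was designed to improve on the classical energy approach \cite{Serrin}, and one
might suppose that only computing power limits the number of modes worth using. We
show that there is a second limit. With the norm bound of \cite{GC}, a sufficiently
fine resolution gives up almost all of the improvement.

Let $d=2$ or $3$. The flow domain $\Omega$ is a bounded smooth domain in $\R^d$, a
periodic plane channel, or a periodic box. Perturbations vanish on walls, and have zero
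mean in the case of the box. The base flow $\bar u$ is smooth, solenoidal and tangent
to the walls. It is independent of the Reynolds number $\Rey=1/\nu$, and is maintained
by a suitable body force or wall motion. We write
$Du=\frac12(\nabla u+\nabla u^{\sf T})$, and assume that the rate of strain
$e=D\bar u$ is not identically zero. For a symmetric matrix field, $\norm{\cdot}_\infty$
is the supremum of the spectral radius.

Let $H$ be the usual space of square integrable solenoidal perturbations, with inner
product $\ip{\cdot}{\cdot}$, norm $\norm{\cdot}$ and orthogonal projector $\Leray$. Let
$A=-\Leray\nabla^2$ be the Stokes operator and $\dom$ its domain. Perturbations of
$\bar u$ obey
\begin{equation}\label{eq:NS}
\dot u=F(u):=Su+Ju-B(u),
\end{equation}
where
\[
Su=-\nu Au-\Leray(eu),\quad
Ju=-\Leray(\bar u\cdot\nabla u+u\cdot\nabla\bar u-eu),\quad
B(u)=\Leray(u\cdot\nabla u).
\]
The operator $S$ is self-adjoint and $J$ is skew-symmetric. Integration by parts gives,
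for $\phi,u\in\dom$,
\begin{equation}\label{eq:weak}
\ip{\phi}{F(u)}=\ip{(S-J)\phi}{u}+T(\phi;u,u),\qquad
T(\phi;u,v):=\int_\Omega u\cdot(D\phi)v\,dx .
\end{equation}

The energy $E=\norm{u}^2/2$ satisfies $\dot E=\ip{u}{Su}$. We denote the eigenvalues of
$S$ by $\lambda_1\ge\lambda_2\ge\dots$, and call its eigenfunctions the energy
eigenfunctions. The energy stability limit $\ReE$ is the Reynolds number at which
$\lambda_1=0$. It is finite, as we recall in Section~\ref{sec:size}. A subscript
${\rm e}$ marks quantities evaluated at $\ReE$. The \emph{marginal modes} form the
finite-dimensional space $Z=\ker S_{\rm e}\neq\{0\}$. We always take $\Rey\ge\ReE$, and
put
\begin{equation}\label{eq:h}
h=\frac1{\ReE}-\frac1{\Rey},\quad\text{so that}\quad S=S_{\rm e}+hA
\quad\text{and}\quad\ip{w}{Sw}=h\norm{\nabla w}^2\ \text{ for } w\in Z .
\end{equation}

The letters $c,C$ denote positive constants independent of $\Rey$ and of the number and
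choice of modes, and $x\asymp y$ means $cy\le x\le Cy$. We use two standard facts about
the Stokes operator \cite{CF,Metivier}. The first is the regularity estimate
$\norm{u}_{H^{l+2}}\le C_l\norm{Au}_{H^l}$, together with boundedness of $\Leray$ on
$H^l$, for integers $l\ge0$. The second is the growth of its eigenvalues $\mu_i$, which
the min-max principle transfers to $S$:
\begin{equation}\label{eq:Weyl}
\mu_i\asymp i^{2/d},\qquad |\lambda_i+\nu\mu_i|\le\norm{e}_\infty .
\end{equation}

\subsection{Lyapunov Functionals Built from Finitely Many Modes}

The method of \cite{GC} seeks a Lyapunov functional that depends on $n$ mode amplitudes
and on the energy of the remaining \emph{tail}. The forcing of the modes by the tail is
treated as an unknown vector in a Euclidean ball, and the resulting uncertain system is
analyzed by SOS optimization. It is shown in \cite{GC} that with energy eigenfunctions
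this is never worse than the energy method. Appendix~B of \cite{GC} shows further that,
under a nondegeneracy assumption, a quartic function works on some interval beyond
$\ReE$. The length of that interval is not estimated.

The method was first applied to a fluid flow by Huang et al.\ \cite{Huang}. Fuentes,
Goluskin and Chernyshenko \cite{FGC} then passed the energy limit for two-dimensional
Couette flow. They report that the Euclidean bound gave significantly weaker results in
a six-mode computation than a separate estimate for each mode, which they adopted
instead. Their formulation has been applied to Poiseuille flow with up to thirteen
modes \cite{IAF}, and has been simplified and sharpened in \cite{DCG}. These studies
concern small fixed sets of modes. We know of no previous analysis of the norm-bounded
uncertain system as $n\to\infty$.

\subsection{Dependence on the Number of Modes}

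Our question is the following. \emph{If cost were no object, what Reynolds number would
the method of \cite{GC} certify as $n\to\infty$?} There are reasons to expect the true
global stability limit. The tail is damped ever more strongly as $n$ grows, and
exponentially stable polynomial ODEs have polynomial Lyapunov functions on bounded sets
\cite{Peet}. The answer is in fact the energy limit.

We describe the uncertain system in Section~\ref{sec:system}, and bound its
coefficients from below in Section~\ref{sec:size}. Section~\ref{sec:collapse} proves
the collapse for arbitrary modes and arbitrary $C^1$ Lyapunov functions. It is
therefore unrelated to polynomial degree or to the gap between positivity and sums of
squares.

The remaining sections concern the leading energy eigenfunctions, and assume a
nondegeneracy condition like that of \cite{GC}. Section~\ref{sec:rate} shows that the
largest possible gain over $\ReE$ is of order $1/n$, and identifies the sharp threshold
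when the marginal eigenvalue is simple. Section~\ref{sec:other} treats three other ways
of estimating the tail. It shows that a diagonal reweighting of the norm removes the
collapse, and that the estimate of \cite{FGC} improves the gain by a factor that grows
at least in proportion to $n$. Two longer proofs are given in the appendices.

\section{The Uncertain System}\label{sec:system}

Let $X\subset\dom$ be spanned by $n$ orthonormal fields $u_1,\dots,u_n$ that are smooth
up to the boundary. Let $P$ be the orthogonal projector onto $X$, and $Q=I-P$. We write
\[
u=a+v,\qquad a=Pu,\qquad v=Qu,\qquad q=\norm{v},
\]
and identify $a$ with its vector of amplitudes. Then $E=(\norm{a}^2+q^2)/2$, and
\eqref{eq:NS} gives\footnote{In \cite{GC} the tail variable is $\norm{v}/\sqrt2$, which
only rescales the coefficients below. The terms $2\ip{v}{Sa}$ and $\ip{v}{Sv}$ play the
roles of $\chi$ and $\Gamma$ there, and $k$ is $-\kappa_s$.}
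\[
\dot a=f(a)+\Theta(a,v),\qquad \dot E=\ip{a}{Sa}+2\ip{v}{Sa}+\ip{v}{Sv}.
\]
Here $f(a)=PF(a)$ is the Galerkin vector field and $\Theta(a,v)=PF(a+v)-f(a)$. By
\eqref{eq:weak},
\begin{equation}\label{eq:Theta}
\ip{\phi}{\Theta(a,v)}=\ip{(S-J)\phi}{v}+2T(\phi;a,v)+T(\phi;v,v),\qquad\phi\in X .
\end{equation}

Following \cite[Sec.~4.1]{GC}, one chooses $c_1,c_2,c_3,\delta\ge0$ and $k>0$ such that
\begin{gather}
\norm{\Theta(a,v)}^2\le p(a,q):=c_1q^2+c_2\norm{a}^2q^2+c_3q^4,\label{eq:ball}\\
\ip{v}{Sv}\le-kq^2,\qquad |\ip{v}{Sa}|\le\delta\norm{a}q\label{eq:kdelta}
\end{gather}
for all $a\in X$ and $v\in\dom\cap X^\perp$. Any such choice of modes and coefficients
defines an \emph{$n$-mode uncertain system},
\[
\norm{\dot a-f(a)}^2\le p(a,q),\qquad
\dot E\le G(a,q):=\ip{a}{Sa}+2\delta\norm{a}q-kq^2 .
\]
We note two consequences of \eqref{eq:kdelta}, valid for all $u\in\dom$:
\begin{equation}\label{eq:tail}
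G(Pu,\norm{Qu})\ge\ip{u}{Su},\qquad k\norm{Qu}\le\norm{QSu}+\delta\norm{Pu}.
\end{equation}
The second follows from $k\norm{Qu}^2\le-\ip{Qu}{SQu}=\ip{Qu}{SPu}-\ip{Qu}{Su}$.

\subsection{Certificates of Stability}

A function of $(a,q^2)$ can equally be regarded as a function $V(a,E)$. Write $V_E$ for
its derivative in $E$, and $M\in X$ for its gradient in $a$ at fixed $E$. We call a
positive-definite $C^1$ function $V$ a \emph{certificate} if $V_E\ge0$ and
\begin{equation}\label{eq:cert}
V_E\,G(a,q)+\ip{M}{f(a)}+\norm{M}\,p(a,q)^{1/2}<0\qquad\text{for all }(a,q)\ne0 .
\end{equation}
The sufficient condition derived in \cite[Sec.~5.2]{GC} implies \eqref{eq:cert} by the
Schwarz inequality. Its simplified form for $\delta=0$ is exactly \eqref{eq:cert}. The
SOS programs of \cite{GC} are a means of verifying that condition, so they must fail
when no certificate exists. When we construct polynomial certificates we verify
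\eqref{eq:cert} directly, and make no claim about the degree of an SOS representation.

We define $\Rey_n$ as the supremum of the Reynolds numbers $\Rey\ge\ReE$ at which some
$n$-mode uncertain system has a certificate, with $\Rey_n=\ReE$ if there are none. The
modes, the coefficients and $V$ may all be chosen afresh for each $\Rey$.

\subsection{Equilibria}

A point $(a,q)$ is an \emph{equilibrium} of the uncertain system if $\dot a=0$ and
$\dot E=0$ are permitted there, that is, if
\begin{equation}\label{eq:equil}
\norm{f(a)}^2\le p(a,q)\qquad\text{and}\qquad G(a,q)\ge0 .
\end{equation}
At such a point the left side of \eqref{eq:cert} is nonnegative. Hence \emph{an
uncertain system with a nonzero equilibrium has no certificate.}

A short calculation shows what to expect. Suppose that $u_1$ is the first energy
eigenfunction and that $\lambda_1>0$. Take $a=ru_1$ and $q^2=\lambda_1r^2/k$, so that
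$G\ge0$, and let $r\to\infty$. We find that a certificate can exist only if
\begin{equation}\label{eq:test}
c_2\,\frac{\lambda_1}{k}+c_3\Bigl(\frac{\lambda_1}{k}\Bigr)^2\le\norm{B(u_1)}^2 .
\end{equation}
The right side is independent of $n$. The issue is therefore whether $c_2$ and
$c_3^{1/2}$ grow faster than the damping rate $k$.

\section{Size of the Bounding Coefficients}\label{sec:size}

Define two numbers that depend only on $X$,
\[
\beta=\sup\norm{D\phi}_\infty,\qquad b=2\sup T(\phi;a,v),
\]
where $\phi,a\in X$ and $v\in\dom\cap X^\perp$ range over fields of unit norm. Clearly
$b\le2\beta$.

We will use localized oscillating fields, a familiar way of producing a prescribed
Reynolds stress \cite{DM}. Given an interior point $x_0$ and a unit vector $\xi$, take
coordinates with origin $x_0$ and first axis $\xi$. Fix a nonzero
$\psi\in C_c^\infty(\R^d)$, and let $\psi_j(x)=\psi(jx_1,j^2x_2,jx_3)$. Let $v_j$ be the
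field $(\partial_2\psi_j,-\partial_1\psi_j,0)$ scaled to unit norm. The third entries
are omitted when $d=2$. The supports shrink to $x_0$, and the second component of $v_j$
has norm $O(1/j)$. Hence
\begin{equation}\label{eq:packets}
v_j\rightharpoonup0,\qquad\int_\Omega v_j\cdot Nv_j\,dx\to\xi\cdot N(x_0)\xi
\quad\text{for every continuous matrix field }N .
\end{equation}

As a first application, note that $e$ is trace-free and nonzero, so it has a negative
eigenvalue on an open set. By \eqref{eq:packets} there are arbitrarily many disjointly
supported fields with $\ip{v}{ev}<0$. It follows that, for each fixed $i$,
\begin{equation}\label{eq:manypositive}
\lambda_i>0\quad\text{for all sufficiently large }\Rey .
\end{equation}
In particular, $\ReE$ is finite.

\begin{lemma}\label{lem:size}
Every $n$-mode uncertain system satisfies
\[
c_2\ge b^2,\qquad c_3\ge\beta^2\ge c\,n^{1+2/d},\qquad k\le-\lambda_{n+1}\le Cn^{2/d}.
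\]
Moreover, any function $p$ for which $\norm{\Theta(a,v)}^2\le p(a,\norm{v})$ always
holds, whatever its form, satisfies $p(a,q)\ge\beta^2q^4$.
\end{lemma}

\begin{proof}
Since $X$ is finite-dimensional, the fields in \eqref{eq:packets} have $Pv_j\to0$.
Insert $v=qQv_j/\norm{Qv_j}$ in \eqref{eq:Theta}. The terms linear in $v$ tend to zero,
and the last term tends to $q^2\xi\cdot D\phi(x_0)\xi$. Taking the supremum over
$\phi$, $x_0$ and $\xi$ gives $p(a,q)\ge\beta^2q^4$. For the form \eqref{eq:ball},
letting $q\to\infty$ gives $c_3\ge\beta^2$. Letting $\norm{a}\to\infty$ along a ray,
with $v$ fixed, gives $c_2\ge b^2$.

At each point $x$, each matrix entry of $D\phi(x)$ is a linear functional of
$\phi\in X$ of norm at most $\beta$. Thus $\sum_i(Du_i(x))_{lm}^2\le\beta^2$. Summing
over $l,m$ and integrating by parts, we obtain
\[
d^2|\Omega|\beta^2\ge\sum_{i=1}^n\norm{Du_i}^2
=\frac12\sum_{i=1}^n\norm{\nabla u_i}^2\ge\frac12\sum_{i=1}^n\mu_i\ge c\,n^{1+2/d},
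\]
by the variational principle for sums of eigenvalues. Finally, some nonzero combination
of the first $n+1$ energy eigenfunctions is orthogonal to $X$. Hence
$k\le-\lambda_{n+1}\le\mu_{n+1}/\ReE+\norm{e}_\infty$.
\end{proof}

In three dimensions this already shows that $c_3^{1/2}/k\to\infty$. In two dimensions
the exponents of $c_3^{1/2}$ and $k$ coincide, and we need a lower bound on $b$. No such
bound holds for every $X$. For example, $b=0$ if $X$ consists of parallel shear flows
in a channel. The next lemma, proved in \ref{app:b}, gives a bound in the cases that we
need.

\begin{lemma}\label{lem:b}
Consider a sequence of uncertain systems, possibly at different Reynolds numbers, and
put $K=(k/\nu)^{1/2}$. If $k\to\infty$, $\delta/k\to0$ and $\beta=O(K^{1+d/2})$, then
$\liminf b/K^{1+d/2}>0$.
\end{lemma}

\section{Collapse to the Energy Method}\label{sec:collapse}

We now show that a large uncertain system cannot distinguish a disturbance whose energy
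is momentarily growing from one that persists for ever.

\begin{theorem}\label{thm:shadow}
Fix $u\in\dom$ and $\sigma>0$. There exist $n_0$ and $C$ with the following property.
If $n\ge n_0$, then at every Reynolds number for which $\ip{u}{Su}\ge\sigma$, every
$n$-mode uncertain system has an equilibrium $(Pu,q)$ with
\[
0\le q^2-\norm{Qu}^2\le Cn^{-1/2-1/d}.
\]
\end{theorem}

\begin{proof}
Let $L>0$ bound both $\norm{F(u)}$ and $\norm{Su}$ for all $\Rey\ge\ReE$. Put $a=Pu$
and $q_0=\norm{Qu}$. Since $c_3>0$, we can define $q_1>q_0$ by
\[
p(a,q_1)^{1/2}=p(a,q_0)^{1/2}+L .
\]
The identity $f(a)=PF(u)-\Theta(a,Qu)$ shows that $(a,q_1)$ satisfies the first
condition in \eqref{eq:equil}.

Write $p^{1/2}=qz$, where $z=(c_1+c_2\norm{a}^2+c_3q^2)^{1/2}$. The derivative of $qz$
in $q$ is $z+c_3q^2/z$. This is at least $2c_3^{1/2}q$, and also at least
$c_2^{1/2}\norm{a}$. Integrating and using Lemma~\ref{lem:size}, we get
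\begin{equation}\label{eq:increments}
\beta(q_1^2-q_0^2)\le L,\qquad b\norm{a}(q_1-q_0)\le L .
\end{equation}
The first inequality gives the stated bound on $q_1^2-q_0^2$.

It remains to show that $G(a,q_1)\ge0$. By \eqref{eq:tail}, \eqref{eq:increments} and
Lemma~\ref{lem:size},
\begin{equation}\label{eq:G3d}
G(a,q_1)\ge\ip{u}{Su}-Lk/\beta\ge\ip{u}{Su}-Cn^{1/d-1/2}.
\end{equation}
This completes the proof when $d=3$.

Let $d=2$, and suppose that $G(a,q_1)<0$ along a sequence of systems with $n\to\infty$.
Then \eqref{eq:G3d} gives $\beta\le Lk/\sigma$, so $k\asymp\beta\asymp n$ by
Lemma~\ref{lem:size}. Put $s=q_1-q_0$. The two inequalities \eqref{eq:tail} give
\[
0>G(a,q_1)=G(a,q_0)+2(\delta\norm{a}-kq_0)s-ks^2\ge\sigma-2Ls-ks^2 .
\]
Hence $s\ge cn^{-1/2}$. The first part of \eqref{eq:increments} now gives
$q_0+q_1\le Cn^{-1/2}$, so $\norm{a}\to\norm{u}>0$. The second part then gives
$b\le Cn^{1/2}$.

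The function $G(a,\cdot)$ increases on $[0,\delta\norm{a}/k]$, whereas
$G(a,q_1)<G(a,q_0)$. Therefore $\delta\norm{a}/k<q_1$, and $\delta/k\to0$. Finally,
$K^2=k/\nu\ge k\ReE\ge cn$. Thus $\beta=O(K^2)$ and $b/K^2\to0$, which contradicts
Lemma~\ref{lem:b}.
\end{proof}

\begin{corollary}\label{cor:collapse}
As $n\to\infty$, $\Rey_n\to\ReE$. If $d=3$, then $\Rey_n-\ReE=O(n^{-1/6})$. In both
dimensions $\sup_n\Rey_n$ is finite.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:shadow} to a fixed nonzero $u\in Z$. By \eqref{eq:h}, for each
$h_0>0$ and all large $n$, there is no certificate at any Reynolds number with
$h\ge h_0$. When $d=3$, \eqref{eq:G3d} shows that a certificate requires
$h\le Cn^{-1/6}$. The first two claims follow, since $\Rey-\ReE=h\,\Rey\,\ReE$. Each
$\Rey_n$ is finite by \eqref{eq:manypositive}, because an uncertain system has
$\lambda_{n+1}\le-k<0$. A convergent sequence of finite numbers is bounded.
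\end{proof}

For example, the Kolmogorov flow $\bar u=(\sin x_2,0)$ in the periodic square
$[0,2\pi]^2$ is globally asymptotically stable at every Reynolds number
\cite{Iudovich,Marchioro}. Above some finite Reynolds number, no choice of $n$, modes,
coefficients and Lyapunov function proves this through \eqref{eq:cert}.

\section{The Rate of Collapse for Energy Eigenfunctions}\label{sec:rate}

From now on $u_1,u_2,\dots$ are orthonormal energy eigenfunctions at the Reynolds number
under study, with $Su_i=\lambda_iu_i$, and $X=X_n$ is the span of the first $n$. This is
the choice recommended in \cite{GC}. We write $P_n,Q_n,\beta_n,b_n$ for the associated
quantities. The best coefficients in \eqref{eq:kdelta} are $\delta=0$ and
$k=k_n:=-\lambda_{n+1}$. Any other choice increases $G$, so we use these.

We fix an arbitrary $\overline{\Rey}>\ReE$ and restrict $\Rey$ to
$[\ReE,\overline{\Rey}]$. Constants may now depend on $\overline{\Rey}$.

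\subsection{Estimates for the Eigenfunctions}

By \eqref{eq:Weyl} we have $1+|\lambda_i|\asymp i^{2/d}$. With Stokes regularity this
gives
\begin{equation}\label{eq:norms}
\norm{u}_{H^l}^2\asymp\sum_ii^{2l/d}\ip{u}{u_i}^2,\qquad u\in\dom,\quad l=0,1,2 .
\end{equation}
For $\phi\in X_n$ it also gives
$\norm{\phi}_{H^4}\le C(\norm{S\phi}_{H^2}+\norm{\phi}_{H^2})\le Cn^{4/d}\norm{\phi}$.
The Gagliardo--Nirenberg inequality
$\norm{D\phi}_\infty\le C\norm{\phi}^{1-\tau}\norm{\phi}_{H^4}^\tau$, with
$4\tau=1+d/2$, then yields
\begin{equation}\label{eq:Bernstein}
\beta_n\le Cn^{1/2+1/d}\qquad\text{for all }n\ge1 .
\end{equation}
Thus Lemma~\ref{lem:b} applies to every sequence of these systems with $n\to\infty$,
and $K\asymp n^{1/d}$. Since $b_n\le2\beta_n$, we conclude that for large $n$
\begin{equation}\label{eq:orders}
k_n\asymp n^{2/d},\qquad b_n\asymp\beta_n\asymp n^{1/2+1/d},\qquad k_n/b_n^2\asymp1/n .
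\end{equation}
In the first term of \eqref{eq:Theta} we now have $S\phi\perp v$, so that
\begin{equation}\label{eq:linear}
|\ip{(S-J)\phi}{v}|\le C\norm{\phi}_{H^1}q\le Ct\norm{\phi},\qquad t:=k_n^{1/2}q .
\end{equation}

All of our upper bounds will come from a single test point. Fix a nonzero $w\in Z$, and
for large $n$ put
\begin{equation}\label{eq:point}
a_*=P_nw,\qquad q_*^2=h\norm{\nabla w}^2/k_n .
\end{equation}
The omitted eigenvalues are negative, so $\ip{a_*}{Sa_*}\ge\ip{w}{Sw}$. Together with
\eqref{eq:h} and \eqref{eq:norms} this gives
\begin{equation}\label{eq:pointfacts}
G(a_*,q_*)\ge0,\quad \norm{w-a_*}\le Cn^{-2/d},\quad
\norm{w-a_*}_{H^2}\le C\norm{Q_nSw}\le Ch .
\end{equation}
In particular, $\norm{f(a_*)}\le\norm{F(a_*)}\le C$.

\subsection{The Sharp Threshold}

Let $\Pi$ be the orthogonal projector onto $Z$. For $w\in Z$ we have
$F_{\rm e}(w)=Jw-B(w)$, and we put $R(w)=(I-\Pi)F_{\rm e}(w)$. Our nondegeneracy
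condition is
\begin{equation}\label{eq:N}\tag{N}
(I-\Pi)Jw\ \text{ and }\ (I-\Pi)B(w)\ \text{ are linearly independent for all }
w\in Z\setminus\{0\}.
\end{equation}
By compactness of the unit sphere of $Z$, it implies
\begin{equation}\label{eq:Rlower}
\norm{R(w)}\ge c\,(\norm{w}+\norm{w}^2).
\end{equation}
It follows that the constants
\[
\gamma_-=\inf_{w\in Z\setminus\{0\}}\frac{\norm{R(w)}^2}{\norm{w}^2\norm{\nabla w}^2},
\qquad
\gamma_+=\inf_{w\in Z\setminus\{0\}}
\frac{\norm{F_{\rm e}(w)}^2}{\norm{w}^2\norm{\nabla w}^2}
\]
satisfy $0<\gamma_-\le\gamma_+$.

Suppose that $Z$ is spanned by one unit field $w_1$. Then $R=F_{\rm e}$ on $Z$, because
$\ip{w}{F_{\rm e}(w)}=0$. Condition \eqref{eq:N} says that $w_1$ is neither a steady
solution of the linearized equations nor a steady Euler flow, and that no nonzero
multiple of it is a steady solution of \eqref{eq:NS} at $\ReE$. This is essentially the
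assumption of \cite[App.~B]{GC}. In this case
\begin{equation}\label{eq:gamma}
\gamma_-=\gamma_+=\min_{s\in\R}\frac{\norm{B(w_1)-sJw_1}^2}{\norm{\nabla w_1}^2}.
\end{equation}

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:N}, and let $0<\kappa<1$. For all sufficiently large $n$ and all
$\Rey\in[\ReE,\overline{\Rey}]$, the following hold.
\begin{itemize}
\item[(i)] If $h\ge(1+\kappa)\gamma_+k_n/b_n^2$, then no uncertain system on $X_n$ has a
certificate.
\item[(ii)] If $h\le(1-\kappa)\gamma_-k_n/b_n^2$, then some uncertain system on $X_n$ has
a certificate that is a quartic polynomial in $(a,q)$.
\end{itemize}
Consequently, the supremum $\Rey_n^{\rm eig}$ of the Reynolds numbers certifiable with
the first $n$ energy eigenfunctions satisfies $\Rey_n^{\rm eig}-\ReE\asymp1/n$ for
large $n$.
\end{theorem}

When $\dim Z=1$ the two thresholds agree asymptotically, by \eqref{eq:gamma}. To leading
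order, nothing is then gained by going beyond quartics.

To prove (ii) we use the idea of \cite[App.~B]{GC}, which is to perturb a function of
the energy by a small term that decreases along the marginal modes. Here the
perturbation involves a fixed number $m$ of modes, and its size is optimized against the
tail estimate. We take
\begin{equation}\label{eq:V}
V=\eta E+E^2-\varepsilon W(a),\qquad W(u):=\ip{P_mu}{R(\Pi P_mu)},
\end{equation}
with $n\ge m$. The gradient $W'$ of $W$ in $H$ takes values in $X_m$, and
$M=-\varepsilon W'(a)$. Put
\[
y=(I-\Pi)a,\qquad\omega=\eta+\norm{a}^2,\qquad g(a)=\norm{W'(a)}^2/\omega .
\]
Since $\norm{W'(a)}\le C(\norm{a}+\norm{a}^2)$, we have
\begin{equation}\label{eq:Wfacts}
\frac{\norm{W'}\norm{a}}{\omega}\le g^{1/2},\qquad
\frac{\norm{W'}}{\omega}\le\eta^{-1/2}g^{1/2},\qquad
\frac{\norm{W'}}{\omega}\le C_\eta .
\end{equation}
Here and below, only constants with the subscript $\eta$ depend on $\eta$ and $m$. The
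following statement is proved in \ref{app:V}. In it, $\varepsilon U$ stands for whatever
upper bound on $\ip{M}{\Theta}$ is being used.

\begin{proposition}\label{prop:V}
Assume \eqref{eq:N}. There is a constant $C_0$ and, for each sufficiently small
$\eta>0$, there are integers $m\le n_0$ and a number $\varepsilon_0>0$ with the following
property. Let $n\ge n_0$, and let a function $U(a,q)$ satisfy
\begin{equation}\label{eq:U}
U/\omega\le\alpha_1g^{1/2}t+\alpha_2\bigl(\norm{\nabla y}t+t^2\bigr)
\end{equation}
with constants $\alpha_1,\alpha_2\ge0$. Suppose that $\varepsilon>0$ and
\begin{equation}\label{eq:epsconditions}
\varepsilon\alpha_1^2\le2,\qquad\varepsilon(1+\alpha_2)\le\varepsilon_0,\qquad
0\le h\le(1-C_0\eta)\gamma_-\varepsilon/2 .
\end{equation}
Then the function \eqref{eq:V} is positive-definite, $V_E>0$, and
$V_EG+\ip{M}{f}+\varepsilon U<0$ for all $(a,q)\ne0$.
\end{proposition}

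\begin{proof}[Proof of Theorem~\ref{thm:rate}]
(i) Choose $w\in Z$ for which the quotient defining $\gamma_+$ is less than
$(1+\kappa/2)\gamma_+$. If a certificate exists, then the point \eqref{eq:point} is not
an equilibrium. Since $G(a_*,q_*)\ge0$, this forces
$\norm{f(a_*)}^2>p(a_*,q_*)\ge b_n^2\norm{a_*}^2q_*^2$. Hence
\[
\frac{hb_n^2}{k_n}<\frac{\norm{F(a_*)}^2}{\norm{a_*}^2\norm{\nabla w}^2}.
\]
The right side is bounded, so $h\le C/n$ by \eqref{eq:orders}. Then
\eqref{eq:pointfacts} gives $\norm{F(a_*)-F_{\rm e}(w)}\le C/n$. The right side is
therefore less than $(1+\kappa)\gamma_+$ for large $n$.

(ii) By \eqref{eq:Theta} and \eqref{eq:linear},
$\norm{\Theta}\le Ct+b_n\norm{a}q+\beta_nq^2$. Hence \eqref{eq:ball} holds with
\[
c_1=C_\eta k_n,\qquad c_2=(1+\eta)b_n^2,\qquad c_3=C_\eta\beta_n^2 .
\]
By \eqref{eq:Wfacts}, the function $U=\norm{W'}p^{1/2}$ satisfies \eqref{eq:U} with
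\[
\alpha_1=\bigl((1+\eta)b_n^2/k_n\bigr)^{1/2}+C_\eta,\qquad
\alpha_2=C_\eta\beta_n/k_n\le C_\eta n^{1/2-1/d}.
\]
Take $\varepsilon=2k_n/((1+2\eta)b_n^2)$, which is of order $1/n$. The first two
conditions in \eqref{eq:epsconditions} hold for large $n$. The third follows from the
hypothesis on $h$, provided that $\eta$ was fixed with
$(1-C_0\eta)/(1+2\eta)\ge1-\kappa$. Proposition~\ref{prop:V} now gives \eqref{eq:cert}.

The last assertion follows from (i), (ii) and \eqref{eq:orders}, because
Corollary~\ref{cor:collapse} excludes $\Rey>\overline{\Rey}$ for large $n$.
\end{proof}

\subsection{Parallel Shear Flows}

Consider $\bar u=(\bar u_1(x_2),0,0)$ in a periodic channel, or its two-dimensional
analogue. Then \eqref{eq:N} holds if the flow is linearly asymptotically stable at
$\ReE$ and the marginal eigenvalue is simple at each wall-parallel wavevector at which it
occurs.

To see this, let $[\,\cdot\,]$ denote the average over planes parallel to the walls. A
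solenoidal field that is constant on these planes has no wall-normal component, so its
energy strictly decreases. Hence $[w]=0$ and $[(I-\Pi)Jw]=0$ for every $w\in Z$. In
components $w=(w^1,w^2,w^3)$, the streamwise part of $[(I-\Pi)B(w)]$ is
$\partial_2[w^1w^2]$. This is not identically zero when $w\ne0$, since $[w^1w^2]$
vanishes at the walls and
$\int\bar u_1'w^1w^2\,dx=-\norm{\nabla w}^2/\ReE$. So \eqref{eq:N} can fail only if
$Jw\in Z$ for some nonzero $w\in Z$. By simplicity, each nonzero Fourier component of
such a $w$ is an eigenfunction of $S_{\rm e}+J$ with a purely imaginary or zero
eigenvalue. This contradicts linear asymptotic stability.

\section{Other Estimates of the Tail}\label{sec:other}

The radius of the ball \eqref{eq:ball} is set by the forcing of the highest retained
modes, but the ball allows the same forcing to act on the lowest. We consider three
possible remedies. Each changes only the last term of \eqref{eq:cert}. We write
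$\Theta_i$, $M_i$ and $\phi_i$ for components along $u_i$.

\begin{itemize}
\item[(a)] \emph{An arbitrary radius.} Replace $p$ in \eqref{eq:ball} by any valid upper
bound depending on $(a,q)$. This includes the more detailed polynomials of the type used
in \cite{Huang}, and also the exact supremum of $\norm{\Theta}^2$.

\item[(b)] \emph{A weighted norm.} Put $|\phi|_s^2=\sum_{i\le n}i^s\phi_i^2$, and fix
$\theta\ge0$. Replace $\norm{\Theta}$ by $|\Theta|_{-\theta}$ in \eqref{eq:ball},
keeping the form of $p$. Replace $\norm{M}$ by $|M|_\theta$ in \eqref{eq:cert}.

\item[(c)] \emph{A separate estimate for each mode}, as in \cite{FGC}. Replace
$\norm{M}p^{1/2}$ by
\[
\sum_{i=1}^n|M_i|\Bigl(q\,\bigl\lVert Q_n\bigl(2\Leray((Du_i)a)-Ju_i\bigr)\bigr\rVert
+q^2\norm{Du_i}_\infty\Bigr).
\]
\end{itemize}

In each case, let $\Delta_n$ be the supremum of $\Rey-\ReE$ over those
$\Rey\in[\ReE,\overline{\Rey}]$ at which a certificate on $X_n$ exists.

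\begin{theorem}\label{thm:other}
Assume \eqref{eq:N}. The following hold for all sufficiently large $n$.
\begin{itemize}
\item[(a)] With an arbitrary radius and $d=3$, we have $\Delta_n\asymp n^{-1/6}$.
\item[(b)] With a weighted norm, $\Delta_n\asymp n^{\theta-1}$ if $\theta<1$, and
$\Delta_n\ge c$ if $\theta\ge1$. The constants may depend on $\theta$.
\item[(c)] With a separate estimate for each mode, $\Delta_n\ge c$.
\end{itemize}
All of the lower bounds are achieved by the quartics \eqref{eq:V}.
\end{theorem}

\begin{proof}
For the upper bounds we evaluate the certificate inequality at the point
\eqref{eq:point}, where $G\ge0$. In case (a), Lemma~\ref{lem:size} gives
$\beta_nq_*^2\le p(a_*,q_*)^{1/2}<\norm{f(a_*)}\le C$. Thus
$h\le Ck_n/\beta_n\le Cn^{-1/6}$.

In case (b) we have $\norm{\Theta}^2\le n^\theta|\Theta|_{-\theta}^2$, so
$c_2\ge n^{-\theta}b_n^2$. A certificate requires
$c_2\norm{a_*}^2q_*^2<|f(a_*)|_{-\theta}^2\le C$. Thus $h\le Cn^{\theta-1}$.

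For the lower bounds, fix one small $\eta$ in Proposition~\ref{prop:V} with
$C_0\eta\le1/2$, and absorb $\eta$ and $m$ into the constants. The proposition then
gives a certificate for all $0\le h\le\gamma_-\varepsilon/4$. It remains to find an
admissible $\varepsilon$ in each case.

(a) Agmon's inequality $\norm{\phi}_{L^\infty}^2\le C\norm{\phi}_{H^1}\norm{\phi}_{H^2}$
and \eqref{eq:norms}, applied to the two terms of $a=P_n\Pi a+P_ny$, give
\[
\norm{a}_{L^\infty}\le C\norm{a}+Cn^{1/6}\norm{\nabla y}.
\]
We also have
$|T(\phi;a,v)|\le\norm{\nabla\phi}\norm{a}_{L^\infty}q\le Ct\norm{a}_{L^\infty}\norm{\phi}$
and $\beta_nq^2\le Cn^{1/6}t^2$. Therefore the quartic polynomial
\[
p=Ct^2\bigl(1+\norm{a}^2+n^{1/3}\norm{\nabla y}^2+n^{1/3}t^2\bigr)
\]
bounds $\norm{\Theta}^2$. By \eqref{eq:Wfacts}, $U=\norm{W'}p^{1/2}$ satisfies
\eqref{eq:U} with $\alpha_1=C$ and $\alpha_2=Cn^{1/6}$. We may take
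$\varepsilon=cn^{-1/6}$.

(b) Let $\theta\le1$. Split $\phi\in X_n$ into blocks with $2^l\le i<2^{l+1}$, and apply
\eqref{eq:Bernstein} to each block. This gives
\[
\norm{D\phi}_\infty\le C\sum_{2^l\le n}2^{l(1/2+1/d-\theta/2)}|\phi|_\theta
\le Ck_n^{1/2}n^{(1-\theta)/2}|\phi|_\theta .
\]
By \eqref{eq:Theta}, \eqref{eq:linear} and duality,
\[
|\Theta|_{-\theta}^2\le p:=Cn^{1-\theta}t^2\bigl(1+\norm{a}^2+t^2\bigr),
\]
and this $p$ has the required form. Since $|W'|_\theta\le m^{\theta/2}\norm{W'}$, the
function $U=|W'|_\theta\,p^{1/2}$ satisfies \eqref{eq:U} with
$\alpha_1=\alpha_2=Cn^{(1-\theta)/2}$. We may take $\varepsilon=cn^{\theta-1}$. For
$\theta>1$, the polynomial $p$ obtained for $\theta=1$ remains valid, and we may take
$\varepsilon=c$.

(c) Only the terms with $i\le m$ are present, so
$U\le C\norm{W'}(q+\norm{a}q+q^2)$. Thus \eqref{eq:U} holds with
$\alpha_1=\alpha_2=C$, and we may take $\varepsilon=c$.
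\end{proof}

In the scale \eqref{eq:norms}, the weight $i^{-\theta}$ corresponds to the Sobolev index
$-\theta d/2$. Part (b) thus says that a bound of the form \eqref{eq:ball} avoids the
collapse exactly when the forcing is measured with index $-d/2$ or lower. This change
keeps a single norm bound with three coefficients. It amounts to a diagonal rescaling of
$M$ in the matrix inequality of \cite[Sec.~5.2]{GC}, whose size is unchanged.

\section{Conclusions}

The Reynolds number certifiable with the norm-bounded uncertain system of \cite{GC}
returns to the energy stability limit as the number of modes grows. No choice of modes or
of Lyapunov function prevents this. Under condition \eqref{eq:N} the method does pass
the energy limit, so its best result is obtained with some finite number of modes.

For the leading energy eigenfunctions, and under the same condition, the gain is of order
$1/n$. In three dimensions, sharpening the radius of the ball only slows the collapse.
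Changing its shape, by harmonic weights or by the estimates of \cite{FGC}, stops it.

Our results are asymptotic and do not locate the best $n$ for a given flow, although the
necessary condition \eqref{eq:test} can be checked before any SOS computation. We have
not found the exact rate for arbitrary modes, and have not treated an arbitrary radius in
two dimensions. Theorem~\ref{thm:other} also makes no claim that the variants which avoid
the collapse reach the true global stability limit.

\appendix

\section{A lower bound on the bilinear coefficient}\label{app:b}

In this appendix we prove Lemma~\ref{lem:b}. Suppose, after passing to a subsequence,
that $b/K^{1+d/2}\to0$. We magnify the flow by the factor $K$ about an interior point.
In the limit, the retained modes will contain all low frequencies and will be closed
under a quadratic interaction. They must then contain all frequencies, which contradicts
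the bound on $\beta$. The last step resembles the saturation arguments used in
controllability theory \cite{AS}.

Put the origin inside $\Omega$, regarding a periodic domain as one period cell. Extend
fields by zero, and apply the $L^2$ isometry $u\mapsto K^{-d/2}u(\cdot/K)$. Since
$K^2\ge k\ReE\to\infty$, the magnified domains exhaust $\R^d$. Let $\tilde P$ be the
orthogonal projector of $L^2(\R^d;\R^d)$ onto the image of $X$, and let
$\tilde Q=I-\tilde P$. The magnification divides both $\beta$ and $b$ by $K^{1+d/2}$.

Let $L^2_\sigma$ be the space of square integrable solenoidal fields on $\R^d$. Let
$\mathcal T$ be its dense subspace of smooth compactly supported fields, and let
$\mathcal B_\rho$ be the subspace with Fourier support in $|\xi|\le\rho$. Each
$\varphi\in\mathcal T$ is the image of a field in $\dom$ once $K$ is large, and
$\tilde Q\varphi$ is then the image of a field in $\dom\cap X^\perp$. Taking limits along
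the sequence of systems, define
\[
\ell(\phi)=\limsup\norm{\tilde Q\phi},\qquad Y=\{\phi\in L^2_\sigma:\ell(\phi)=0\}.
\]
The seminorm $\ell$ satisfies $\ell(\phi)\le\norm{\phi}$, so $Y$ is a closed subspace.

\subsection*{Part I -- $Y$ contains the low frequencies}

Apply the second inequality in \eqref{eq:tail} to the field whose image is
$\varphi\in\mathcal T$. Since $\nu K^2=k$ and $\nabla^2\varphi\in\mathcal T$, we get
\[
k\norm{\tilde Q\varphi}\le k\norm{\tilde Q\nabla^2\varphi}
+(\norm{e}_\infty+\delta)\norm{\varphi}.
\]
Hence $\ell(\varphi)\le\ell(\nabla^2\varphi)$. By density this extends to
$H^2\cap L^2_\sigma$. For $\phi\in\mathcal B_{1/2}$, iteration gives
$\ell(\phi)\le\norm{(\nabla^2)^j\phi}\le4^{-j}\norm{\phi}$ for every $j$. Thus
$\mathcal B_{1/2}\subset Y$.

\subsection*{Part II -- $Y$ is a proper subspace}

Let $\phi\in Y$, so that $\tilde P\phi\to\phi$ in $L^2$. By the hypothesis on $\beta$,
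the field $D\tilde P\phi$, computed in the magnified domain and extended by zero, is
bounded in $L^\infty$ by $C\norm{\phi}$. It converges to $D\phi$ in distributions, and
therefore weakly-$*$ in $L^\infty$. It follows that $\norm{D\phi}_\infty\le C\norm{\phi}$
on $Y$. In particular, $Y\ne L^2_\sigma$.

\subsection*{Part III -- $Y$ is closed under interaction}

Let $a,\phi\in Y$, and let $\psi$ be the orthogonal projection of $(D\phi)a$ onto
$L^2_\sigma$. We claim that $\psi\in Y$.

Fix $\varphi\in\mathcal T$. Take a subsequence along which
$\norm{\tilde Q\varphi}\to\ell(\varphi)$ and $\tilde Q\varphi$ converges weakly to a
field $v$. Then $v\in L^2_\sigma$, $\norm{v}\le\norm{\varphi}$ and
$\ip{v}{\varphi}=\ell(\varphi)^2$.

The fields $\tilde P\varphi$ are bounded in $L^2$, and their rates of strain are
uniformly bounded. By Korn's inequality on balls and Rellich's theorem,
$\tilde Q\varphi\to v$ strongly in $L^2_{\rm loc}$. Since $\tilde Pa\to a$ in $L^2$, it
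follows that $\tilde Pa\otimes\tilde Q\varphi\to a\otimes v$ in $L^1(\R^d)$. Combining
this with the weak-$*$ convergence from Part II, we obtain
\[
\ip{v}{\psi}=\int a\cdot(D\phi)v
=\lim\int\tilde Pa\cdot(D\tilde P\phi)\,\tilde Q\varphi=0 .
\]
The last equality holds because the integral is bounded by
$bK^{-1-d/2}\norm{a}\norm{\phi}\norm{\varphi}$. Therefore
\[
\ell(\varphi)^2=\ip{v}{\varphi-\psi}\le\norm{\varphi}\norm{\varphi-\psi}
\qquad\text{for every }\varphi\in\mathcal T .
\]
Letting $\varphi\to\psi$ gives $\ell(\psi)=0$, as claimed.

\subsection*{Part IV -- Interaction doubles the range of frequencies}

Suppose that $\mathcal B_\rho\subset Y$, and let $v\in L^2_\sigma$ be orthogonal to $Y$.
By Part III, $\int a\cdot(D\phi)v=0$ for all $a,\phi\in\mathcal B_\rho$. By bilinearity
this also holds for complex $a$ and $\phi$. Their Fourier transforms are arbitrary
square integrable transverse fields in the ball of radius $\rho$. Hence, for almost every
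pair $(\xi,\zeta)$ of points of that ball, the vector $z=\hat v(-\xi-\zeta)$ satisfies
\[
(\alpha\cdot\zeta)(\alpha'\cdot z)+(\alpha\cdot\alpha')(\zeta\cdot z)=0
\qquad\text{for all }\alpha\perp\xi,\ \alpha'\perp\zeta .
\]

We may assume that $\xi$ and $\zeta$ are linearly independent. Let ${}^\perp$ denote
rotation by a right angle in their plane, and let $\mathbf n$ be a unit normal to that
plane. Since $v$ is solenoidal, $z=z_1(\xi+\zeta)^\perp+z_2\mathbf n$, the second term
being absent when $d=2$. Take $\alpha=\xi^\perp$. The choices $\alpha'=\zeta^\perp$ and
$\alpha'=\mathbf n$ give, respectively,
\[
(\xi^\perp\cdot\zeta)\bigl(|\zeta|^2+2\xi\cdot\zeta\bigr)z_1=0,\qquad
(\xi^\perp\cdot\zeta)\,z_2=0 .
\]
Thus $z=0$ for almost every pair. By Fubini's theorem, $\hat v$ vanishes almost
everywhere in the ball of radius $2\rho$. Since $Y$ is closed, we conclude that
$\mathcal B_{2\rho}\subset Y$.

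Part I and induction now give $Y=L^2_\sigma$. This contradicts Part II, and completes the
proof of Lemma~\ref{lem:b}.

\section{A quartic certificate with estimates uniform in the number of modes}
\label{app:V}

In this appendix we prove Proposition~\ref{prop:V}. We may assume that $\eta\le1/4$. By
\eqref{eq:epsconditions}, decreasing $\varepsilon_0$ makes $h$ as small as we wish in
terms of $\eta$. In particular, we may assume that $h\le\eta$.

We first choose $m$. Let $W_0(u)=\ip{u}{R(\Pi u)}$. Since $R$ takes values in $Z^\perp$,
the gradient of $W_0$ at a point $w\in Z$ is $R(w)$. Also $W'(u)=P_mW_0'(P_mu)$. By
\eqref{eq:norms} and density, $P_m\to I$ strongly on $H$, uniformly in $\Rey$. The linear
and quadratic parts of $W'$ therefore converge to those of $R$, uniformly on the unit
sphere of $Z$. In view of \eqref{eq:Rlower}, we can fix $m$ so that
\begin{equation}\label{eq:Wclose}
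\norm{W'(w)-R(w)}\le\eta\norm{R(w)}\qquad\text{for all }w\in Z .
\end{equation}

We next check positivity. We have
$|W(a)|\le C(\norm{a}^2+\norm{a}^3)\le C_\eta(\eta E+E^2)$. Hence
$V\ge(\eta E+E^2)/2$ if $\varepsilon_0$ is small. Moreover, $V_E=\omega+q^2>0$.

We now estimate the contribution of $W$ to the time derivative. Define
\[
j(u)=\frac{\ip{W'(u)}{F(u)}}{\eta+\norm{u}^2},\qquad
g(u)=\frac{\norm{W'(u)}^2}{\eta+\norm{u}^2}.
\]
Since $W'(a)\in X_m\subset X_n$, we have $\ip{M}{f(a)}=-\varepsilon\omega j(a)$. Write
$a=w+y$ with $w=\Pi a$, and put
\[
r=\frac{\norm{R(w)}^2}{\eta+\norm{w}^2}.
\]
By \eqref{eq:Rlower} and the definition of $\gamma_-$,
\begin{equation}\label{eq:r}
\norm{w}^2\le Cr,\qquad\norm{\nabla w}^2\le(1+C\eta)\,r/\gamma_- .
\end{equation}

On $Z$ we have $F(w)=F_{\rm e}(w)+hAw$ and $\ip{R(w)}{F_{\rm e}(w)}=\norm{R(w)}^2$. We
also have $\norm{F(w)}+\norm{Aw}\le C\norm{R(w)}$, by \eqref{eq:Rlower}. Thus
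\eqref{eq:Wclose} and $h\le\eta$ give
\[
j(w)\ge(1-C\eta)r,\qquad g(w)\le(1+C\eta)r .
\]

To pass from $w$ to $a$, apply \eqref{eq:weak} with $\phi=W'(u)\in X_m$. It shows that
the numerator of $j$, like that of $g$, is a sum of forms of degrees two, three and four
that are bounded on $H$ by $C_\eta$. The gradients of $j$ and $g$ at $u$ therefore have
norm at most $C_\eta\norm{u}$. Integrating along the segment from $w$ to $a$, we obtain
\[
|j(a)-j(w)|+|g(a)-g(w)|\le C_\eta\norm{a}\norm{y}\le\eta\norm{w}^2+C_\eta\norm{y}^2 .
\]
With \eqref{eq:r} and the Poincar\'e inequality, this yields
\begin{equation}\label{eq:jg}
j(a)\ge(1-C\eta)r-C_\eta\norm{\nabla y}^2,\qquad
g(a)\le(1+C\eta)r+C_\eta\norm{\nabla y}^2 .
\end{equation}

We turn to the energy terms. The spectral gap of $S_{\rm e}$ gives
$\ip{y}{S_{\rm e}y}\le-c\norm{y}^2$. We also have
$\ip{y}{S_{\rm e}y}\le-\norm{\nabla y}^2/\ReE+\norm{e}_\infty\norm{y}^2$. A convex
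combination of the two shows that
$\ip{a}{S_{\rm e}a}=\ip{y}{S_{\rm e}y}\le-2c_0\norm{\nabla y}^2$ for some $c_0>0$. Hence,
once $h(1+1/\eta)\le c_0$,
\begin{equation}\label{eq:gap}
\ip{a}{Sa}=\ip{a}{S_{\rm e}a}+h\norm{\nabla a}^2
\le(1+\eta)h\norm{\nabla w}^2-c_0\norm{\nabla y}^2 .
\end{equation}
Next, $G=\ip{a}{Sa}-t^2\le\norm{e}_\infty\omega$. Choose $n_0\ge m$ so that
$\eta k_n\ge\norm{e}_\infty$ for $n\ge n_0$. Then
\begin{equation}\label{eq:VEG}
V_EG/\omega=G+q^2G/\omega\le\ip{a}{Sa}-(1-\eta)t^2 .
\end{equation}

Finally we treat the tail. By \eqref{eq:U}, Young's inequality and the first two
conditions in \eqref{eq:epsconditions},
\begin{equation}\label{eq:Young}
\varepsilon U/\omega\le(1-2\eta)t^2+\frac{\varepsilon g(a)}{2(1-2\eta)}
+\varepsilon_0\bigl(\norm{\nabla y}t+t^2\bigr).
\end{equation}

Combining \eqref{eq:r}--\eqref{eq:Young}, we arrive at
\begin{multline*}
\frac{V_EG+\ip{M}{f}+\varepsilon U}{\omega}
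\le\Bigl[(1+C\eta)\frac{h}{\gamma_-}-(1-C\eta)\frac{\varepsilon}{2}\Bigr]r\\
-(c_0-C_\eta\varepsilon_0)\norm{\nabla y}^2-\eta t^2
+\varepsilon_0\bigl(\norm{\nabla y}t+t^2\bigr).
\end{multline*}
If $\varepsilon_0$ is small enough in terms of $\eta$, the second line is at most
$-\frac12(c_0\norm{\nabla y}^2+\eta t^2)$. The constant $C$ in the bracket does not
depend on $\eta$. Taking $C_0=3C$, the third condition in \eqref{eq:epsconditions} makes
the bracket negative. The right side is then negative unless $w$, $y$ and $q$ all vanish.
This completes the proof of Proposition~\ref{prop:V}.

\end{document}
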